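\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hg}{\hat g}
\newcommand{\bg}{\bar g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{$\tilde O(n/\eps)$ Randomized Coordinate Updates Suffice\\ for High-Dimensional Lipschitz Convex Optimization\\ with Whole Subgradients}
\author{Claude}
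\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block subgradient methods modify and transmit one block of the decision variable at a time, even when they evaluate a whole subgradient. With $n$ scalar blocks, their guarantees require of order $n\kappa^2$ updates, where $\kappa=GR/\eps$, to minimize a $G$-Lipschitz convex function to accuracy $\eps$ over a convex set of radius $R$. We show that the entries they discard allow a nearly quadratic improvement in $\kappa$. We give a randomized method that changes one coordinate of its query point per step and reaches expected error $\eps$ in $\tilde O(n\kappa+\kappa^2)$ expected steps, which is $\tilde O(n\kappa)$ when $n\ge\kappa$. The cost is a black box, convex and Lipschitz on all of $\R^n$. Its subgradients are either exact, or stochastic with known bounds $G_\ell$ on their entries such that $\sum_\ell G_\ell^2\le G^2$. Under such bounds the method also runs on any strongly connected directed graph with a leader and spanning trees. Each agent then sends $\tilde O(n\kappa+\kappa^2)$ real numbers in expectation, and only the sum of the local costs must satisfy the assumptions. Randomness is essential: for exact subgradients and $n\ge C\kappa^6\log\kappa$, every deterministic method needs $\Omega(n\kappa^2)$ steps. Randomized methods need $\Omega(n\kappa^{2/3})$ steps when $n\ge C\kappa^2\log\kappa$. The optimal exponent, between $2/3$ and $1$, remains open.
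\end{abstract}

\section{Introduction}
When a learning or control problem has very many variables, rewriting the solution estimate and sending it across a network can be the main cost of solving it. We study the problem
\begin{equation}\label{pb}
\mathop{\textrm{minimize}}_{x\in X}\quad f(x),
\end{equation}
where $f:\R^n\to\R$ is convex, $G$-Lipschitz and possibly nonsmooth, $X$ is a convex set of radius $R$, and $n$ is large. A leading example is $f(x)=\sum_{i=1}^N\E[h_i(x;\xi_i)]$, with the $i$-th term known only to agent $i$ of a network. We write $\eps$ for the desired accuracy and set $\kappa=GR/\eps$.

Farina and Notarstefano~\cite{FN} proposed a method for this setting in which each agent updates and broadcasts one of $B$ blocks per iteration. They stress that, for a general nonsmooth cost, the update must use a block of a \emph{whole} subgradient. The other $B-1$ blocks are then computed and left unused. This raises a basic question. \emph{If whole subgradients are available, but the point at which they are evaluated changes by one block at a time, how many changes does optimization require?} Three lines of work bear on the answer.

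\emph{Block coordinate algorithms}: Randomized block subgradient methods were developed in~\cite{Nes,DL,DLR,ZCZL}. Their worst-case bounds are of order $B\kappa^2$, the same as for the ordinary subgradient method written out block by block. Cutting-plane methods~\cite{NY}, written out in the same way, give $O(Bn\log\kappa)$. To our knowledge, no better order was known for a black-box cost. For stochastic oracles of which only one entry is observed per call, the order $n\kappa^2$ is optimal~\cite{ACMT}. Coordinate methods with a $1/\eps$ dependence exist, e.g.~\cite{ATFC}, but they need an explicit composite structure and proximal maps.

\emph{Distributed algorithms}: Block communication is studied in~\cite{FN,NSSN}. If every local cost is convex and Lipschitz, primal-dual methods on undirected graphs need $O(1/\eps)$ exchanges of full vectors, with constants that depend on the graph and on the local Lipschitz constants~\cite{LLZ,SBBLM}. If only the sum is assumed Lipschitz, randomized smoothing~\cite{DBW,SBBLM} needs $O(n^{1/4}\kappa)$ aggregations of full vectors, and the parallel method of~\cite{BJLLS} needs $\tilde O(n^{1/3}\kappa^{2/3})$. These amount to $O(n^{5/4}\kappa)$ and $\tilde O(n^{4/3}\kappa^{2/3})$ numbers per agent.

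\emph{Sampling and Hamiltonian algorithms}: Our method borrows three ideas. The use of a Gibbs density at temperature about $\eps/n$ comes from simulated annealing~\cite{KV}. Event rates given by the positive part of a directional derivative, and their exact simulation from unbiased estimates, come from the bouncy particle, zig-zag and coordinate samplers~\cite{BVD,BFR,WR}. Resetting a momentum variable, and analyzing it through its inner product with $x-x^\star$, are familiar from accelerated and Hamiltonian flows~\cite{SBC,TPL}.

\vspace{1ex}
We introduce the Kinetic Coordinate Method, which changes one scalar coordinate per step and reaches expected error $\eps$ in
\[
\tilde O(n\kappa+\kappa^2)
\]
expected steps (Theorem~\ref{th:main}). This holds for exact subgradients, and for stochastic subgradients with known bounds on their entries. The oracle must be available on all of $\R^n$. For $n\ge\kappa$, the bound improves on $n\kappa^2$ by a factor $\kappa$, up to logarithms. The method adds whole subgradients to a momentum vector, and uses the momentum to direct random moves along single coordinates. The noise of these moves is too large for the usual term-by-term estimates. We show instead that it is balanced by the entropy of the state, whose total increase during a run is only $O(n\log\kappa)$.

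Under the entrywise bounds, the method has a distributed implementation with a leader and two spanning trees, in which each agent sends $\tilde O(n\kappa+\kappa^2)$ numbers (Corollary~\ref{cor:net}). The individual costs need be neither convex nor Lipschitz. For $n\gg\kappa$ this is less traffic than the bounds from~\cite{SBBLM,BJLLS} above, although those need only a bound on the Euclidean norm of the subgradients.

We also prove two lower bounds for exact oracles in high dimension. Every deterministic method needs $\Omega(n\kappa^2)$ steps (Theorem~\ref{th:det}). In particular, no deterministic greedy choice of the coordinate improves on the classical order. Deterministic and randomized methods are thus polynomially separated, whereas without a restriction on the updates both need $\Theta(\kappa^2)$ subgradients in high dimension~\cite{NY}. Every randomized method needs $\Omega(n\kappa^{2/3})$ steps (Theorem~\ref{th:rand}). All our bounds concern updates and transmitted numbers in exact real arithmetic. We claim no saving in arithmetic operations over full-vector methods.

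\vspace{1ex}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:method} describes the method, and Section~\ref{sec:special} implements it in three settings. Section~\ref{sec:analysis} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists the questions that remain.

\section{Set-up and preliminaries}\label{sec:setup}
\subsection{Notation and definitions}
We write $\|\cdot\|$ for the Euclidean norm, $e_\ell$ for the $\ell$-th coordinate vector and $x_\ell$ for the $\ell$-th entry of $x$. For a real $t$, let $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The Euclidean projection onto $X$ is $\Pi$. Logarithms are natural, and $\tilde O$ hides powers of $\log n$ and $\log\kappa$. The constants in $O$ and $\Omega$ are absolute, and $\kappa\ge2$ throughout.

\subsection{Single-block optimization set-up}
\begin{assumption}[Problem structure]\label{as:problem}
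The set $X$ is known, nonempty, closed and convex, and $\|x\|\le R$ on $X$. The function $f:\R^n\to\R$ is convex. A call to the oracle at $x\in\R^n$ returns $g(x;\xi)$, where $g$ is measurable, $\xi$ is a fresh independent sample, and
\[
\E[g(x;\xi)]\in\partial f(x),\qquad\|g(x;\xi)\|\le G\qquad\text{for all $x$ and $\xi$}.
\]
The constants $G,R>0$ are known.
\end{assumption}
Thus $f$ is $G$-Lipschitz. Let $x^\star$ solve~\eqref{pb}, and let $f^\star=f(x^\star)$.

\begin{assumption}[Oracle]\label{as:oracle}
At least one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item The oracle is exact: $g(x;\xi)$ does not depend on $\xi$.
\item There are known constants $G_\ell$ with $\sum_{\ell=1}^nG_\ell^2\le G^2$ and $|g_\ell(x;\xi)|\le G_\ell$ for all $\ell$, $x$ and $\xi$.
\end{enumerate}
\end{assumption}

\begin{definition}[Single-block algorithm]
Partition the coordinates into $B$ blocks. A \emph{single-block algorithm} stores a point of $\R^n$, initially $0$. In one \emph{step} it changes at most one block of this point, and it may then call the oracle there. All other computation is free. At the end it outputs a point of $X$. If $B=n$, we call it a \emph{single-coordinate algorithm}.
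\end{definition}
A single-coordinate algorithm is a single-block algorithm for every partition.

\subsection{Preliminary results}
We use the following standard facts. For finite measures $\mu\ll\mu'$, let $D(\mu\|\mu')=\int\log(d\mu/d\mu')\,d\mu$.

\begin{lemma}[Relative entropy]\label{lem:kl}
If $Q$ is a Markov kernel, then $D(\mu Q\|\mu'Q)\le D(\mu\|\mu')$. If $\mu$ and $\mu'$ are probability measures, then $D(\mu\|\mu')\ge0$.
\end{lemma}
Both statements are Jensen's inequality for $t\mapsto t\log t$.

\begin{lemma}[Thinning~\cite{LS}]\label{lem:thin}
Let $0\le b\le\bar b$ be bounded measurable functions on $[0,\infty)$. Keep each point $u$ of a Poisson process of intensity $\bar b$ independently with probability $b(u)/\bar b(u)$. The kept and the rejected points form independent Poisson processes of intensities $b$ and $\bar b-b$. The first kept point $U$ satisfies $\PP(U>u)=\exp(-\int_0^ub)$.
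\end{lemma}

\begin{lemma}[\cite{Ball,MS,Kas}]\label{lem:geom}
Let $v$ be uniform on the unit sphere of $\R^m$, with $m\ge3$, and let $t>0$.
\begin{enumerate}[label=(\roman*)]
\item For every unit vector $s$, $\PP(|\ip vs|>t)\le2e^{-mt^2/2}$.
\item If $\phi$ is $1$-Lipschitz and $\PP(\phi(v)\ge a)\ge1/2$, then $\PP(\phi(v)<a-t)\le e^{-(m-2)t^2/2}$.
\item There is an absolute constant $c_0\in(0,1]$ such that every $\R^n$ has a subspace $E$ of dimension at least $n/2$ on which $\|x\|_1\ge c_0\sqrt n\,\|x\|$.
\end{enumerate}
\end{lemma}

\section{Kinetic Coordinate Method}\label{sec:method}
We first replace the constraint by a penalty. Let
\[
F(x)=f(x)+2G\dist(x,X),\qquad L=3G.
\]
Since $f$ is $G$-Lipschitz,
\begin{equation}\label{eq:pen}
F(x)\ge f(\Pi x)+G\dist(x,X)\ge f^\star=F(x^\star).
\end{equation}
Let $\psi(x)=2G(x-\Pi x)/\|x-\Pi x\|$ outside $X$ and $\psi(x)=0$ on $X$. Define
\[
\hg(x;\xi)=g(x;\xi)+\psi(x),\qquad\bg(x)=\E[\hg(x;\xi)].
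\]
Then $\|\hg(x;\xi)\|\le L$ and $\bg(x)\in\partial F(x)$.

The method works in \emph{phases}, indexed by $K=2^9,2^{10},\dots$. Phase $K$ uses the parameters
\begin{equation}\label{eq:par}
\begin{gathered}
P^2=512\,n\log K,\qquad\tau=\frac{LR}{KP^2},\qquad r=\frac{n\tau}{L},\qquad\lambda=\frac{P}{LK},\\
\theta=\min\Big\{1,\frac{K}{2P^2}\Big\},\qquad\eta=\lambda\theta,\qquad T=\Big\lceil\frac{900K^2}{\theta}\Big\rceil.
\end{gathered}
\end{equation}
Here $\tau$ is a temperature and $P$ is a cap on the momentum. The numerical constants are not optimized. Directly from~\eqref{eq:par},
\begin{equation}\label{eq:rel}
\eta PL\le\tfrac12,\qquad n\tau\le GR,\qquad R/K^3\le r\le R,\qquad T\le nK^6.
\end{equation}

The state is a pair $(x,p)\in\R^n\times\R^n$. For $\|p\|\le P$ and each coordinate $\ell$, define
\begin{equation}\label{eq:rates}
\begin{aligned}
q_\ell&=\frac14\Big(\frac1n+\frac{p_\ell^2}{P^2}\Big),&a_\ell(x)&=q_\ell+\eta\,\E\big[(p_\ell\hg_\ell(x;\xi))_-\big],\\
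d_\ell&=\eta\tau p_\ell e_\ell,&b_\ell(x)&=q_\ell+\eta\,\E\big[(p_\ell\hg_\ell(x;\xi))_+\big].
\end{aligned}
\end{equation}
An \emph{iteration} consists of two operations.
\begin{enumerate}[label=(\roman*)]
\item \textsc{Move}. Select coordinate $\ell$ with probability $a_\ell(x)$, and select none with the remaining probability. If $\ell$ is selected, replace $x$ by $x+Ud_\ell$, where
\begin{equation}\label{eq:U}
\PP(U>u)=\exp\Big(-\int_0^ub_\ell(x+sd_\ell)\,ds\Big),\qquad u\ge0.
\end{equation}
\item \textsc{Kick}. With probability $\theta$, replace $p$ by $p-\lambda\hg(x;\xi)$, using the new $x$ and a fresh $\xi$.
\end{enumerate}
A move is thus more likely to start when it leads downhill, and it stops sooner when it leads uphill. Section~\ref{sec:special} shows how to sample it exactly from oracle calls. Each phase has $T$ iterations, grouped into \emph{runs} as in Algorithm~\ref{alg}.

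\begin{algorithm}
\begin{algorithmic}
\State \textbf{Initialization:} any $z\in X$
\For{$K=2^9,2^{10},\dots$, up to the first power of two that is at least $744\kappa$}
\State set the parameters by~\eqref{eq:par}
\While{the phase has made fewer than $T$ iterations}\Comment{one run}
\State draw $x$ uniformly from the ball of center $z$ and radius $r$
\State draw $p$ uniformly from $[-1,1]^n$, independently
\Repeat
\State \textsc{Move}, then \textsc{Kick}
\Until{$\|p\|>P$ or the phase has made $T$ iterations}
\State $z\gets\Pi x$
\EndWhile
\State $z\gets\Pi\bar x$, where $\bar x$ is the average of the values of $x$ after the $T$ iterations
\EndFor
\State \Return $z$
\end{algorithmic}
\caption{Kinetic Coordinate Method}\label{alg}
\end{algorithm}

Denote the states of a run by $(x^t,p^t)$, $t=0,\dots,\sigma$. The analysis allows any \emph{admissible} rule for ending runs. This means that $\sigma\ge1$ is a stopping time for the history of the algorithm, that $\|p^t\|\le P$ for $t<\sigma$, and that $\|p^\sigma\|\ge P/2$ unless the run ends its phase. The rule in Algorithm~\ref{alg} is admissible. Under any admissible rule, $\|p^\sigma\|\le P+\lambda L\le2P$.

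\begin{lemma}\label{lem:rates}
Let Assumption~\ref{as:problem} hold and let $\|p\|\le P$. Then, for all $x$ and $\ell$,
\[
\sum_{m=1}^na_m(x)\le1,\qquad\frac1{4n}\le q_\ell\le b_\ell(x)\le1,\qquad\frac{|p_\ell|}{q_\ell}\le2P\sqrt n.
\]
Moreover, the vector $w$ with entries $w_\ell=a_\ell(x)|p_\ell|/q_\ell$ satisfies $\|w\|\le3P$.
\end{lemma}
\begin{proof}
We have $\sum_mq_m\le1/2$ and $\eta\sum_m|p_m\hg_m|\le\eta PL\le1/2$, which gives the first two claims. The third follows from $1/n+p_\ell^2/P^2\ge2|p_\ell|/(P\sqrt n)$. Finally, $p_\ell^2/q_\ell\le4P^2$ gives $w_\ell\le|p_\ell|+4\eta P^2\E|\hg_\ell|$. Hence $\|w\|\le P+4\eta P^2L\le3P$.
\end{proof}

The central property of the method concerns the function
\[
\nu(x)=e^{-F(x)/\tau}.
\]
It decays exponentially, by~\eqref{eq:pen}.

\begin{lemma}\label{lem:transport}
Let Assumption~\ref{as:problem} hold and fix $p$ with $\|p\|\le P$. The Markov kernel of \textsc{Move} maps the measure with density $\nu$ to the measure with density
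\[
\nu(x)\big(1+\eta\ip p{\bg(x)}\big).
\]
\end{lemma}
\begin{proof}
Fix $\ell$ and drop it from the notation. By~\eqref{eq:rates}, $\tau(b-a)=\ip\bg d$. A convex function of one variable is the integral of any selection of its subgradients, so
\[
F(x+ud)-F(x)=\tau\int_0^u(b-a)(x+sd)\,ds.
\]
Equivalently,
\[
\nu(x)\,e^{-\int_0^ub(x+sd)\,ds}=\nu(x+ud)\,e^{-\int_0^ua(x+sd)\,ds}.
\]
Let $\phi\ge0$ be measurable. Using this identity, Tonelli's theorem and the substitution $y=x+ud$, we get
\begin{align*}
&\int\nu(x)a(x)\int_0^\infty b(x+ud)\,e^{-\int_0^ub(x+sd)\,ds}\,\phi(x+ud)\,du\,dx\\
&\qquad=\int\nu(y)b(y)\phi(y)\int_0^\infty a(y-ud)\,e^{-\int_0^ua(y-sd)\,ds}\,du\,dy=\int\nu(y)b(y)\phi(y)\,dy.
\end{align*}
The inner integral in the middle equals $1$ because $a\ge q>0$. Thus moves along coordinate $\ell$ contribute the density $\nu b_\ell$. Selecting no coordinate contributes $\nu(1-\sum_\ell a_\ell)$. The result follows from $\sum_\ell(b_\ell-a_\ell)=\eta\ip p\bg$.
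\end{proof}

\begin{remark}
The density in Lemma~\ref{lem:transport} equals $\nu-\eta\tau\ip p{\nabla\nu}$ almost everywhere. This is the first-order expansion of the translate of $\nu$ by the dense vector $\eta\tau p$. A change of one coordinate therefore acts on $\nu$ as a linearized step of the Hamiltonian flow $\dot x=\tau p$, $\dot p=-\nabla F(x)$, with no remainder. This is why no smoothness of $F$ is needed.
\end{remark}

\section{Special instances}\label{sec:special}
We now implement an iteration for each of the two oracles, and then over a network. All oracle calls of an iteration lie on one coordinate line through $x$, so each call is one step. Starting a run takes $n$ further steps.

\subsection{Stochastic subgradients with bounded entries}\label{sec:stoch}
\begin{lemma}\label{lem:B}
Under Assumptions~\ref{as:problem} and~\ref{as:oracle}(B), \textsc{Move} can be sampled exactly with at most three oracle calls in expectation. Each call uses one entry of the stochastic subgradient.
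\end{lemma}
\begin{proof}
Let $\bar p$ be any vector with $\bar p_\ell\ge|p_\ell|$ for all $\ell$ and $\|\bar p\|\le P$, for instance $\bar p_\ell=|p_\ell|$. Propose coordinate $\ell$ with probability
\[
\bar a_\ell=\frac14\Big(\frac1n+\frac{\bar p_\ell^2}{P^2}\Big)+\eta\bar p_\ell\big(G_\ell+|\psi_\ell(x)|\big).
\]
These numbers sum to at most $1/2+\eta PL\le1$. Call the oracle at $x$ and accept $\ell$ with probability $(q_\ell+\eta(p_\ell\hg_\ell)_-)/\bar a_\ell$. Then $\ell$ is selected with probability $a_\ell(x)$.

To draw $U$, generate candidates $u$ in increasing order from the Poisson process with the known intensity
\[
\bar b(u)=q_\ell+\eta\big(p_\ell\psi_\ell(x+ud_\ell)\big)_++\eta|p_\ell|G_\ell.
\]
At each candidate, call the oracle at $x+ud_\ell$ and stop with probability $(q_\ell+\eta(p_\ell\hg_\ell)_+)/\bar b(u)$. By Lemma~\ref{lem:thin}, the stopping point has the law~\eqref{eq:U}.

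The rejected candidates have intensity at most $2\eta|p_\ell|G_\ell$, and $\E U\le1/q_\ell$. Averaging over $\ell$ and using Lemma~\ref{lem:rates}, their expected number is at most $2\eta\sum_\ell w_\ell G_\ell\le6\eta PG\le1$. The selection and the accepted candidate take at most one call each.
\end{proof}

\subsection{Exact subgradients}
\begin{lemma}\label{lem:A}
Under Assumptions~\ref{as:problem} and~\ref{as:oracle}(A), \textsc{Move} can be sampled exactly with $O(\log(2n))$ oracle calls in expectation.
\end{lemma}
\begin{proof}
One call at $x$ gives all the probabilities $a_\ell(x)$. Suppose $\ell$ is selected, and let $b(u)=b_\ell(x+ud_\ell)$. One call evaluates $b(u)$. By monotonicity of subgradients and Lemma~\ref{lem:rates}, the function $b$ is nondecreasing, with values in $[1/(4n),1]$.

Start with $s=0$ and $\delta=4n$, and repeat the following. Evaluate $b(s+\delta)$. If $\delta b(s+\delta)>1$, halve $\delta$. Otherwise \emph{scan} $[s,s+\delta]$: apply thinning on this interval with the constant envelope $b(s+\delta)$, and stop at the first kept point. If there is none, replace $s$ by $s+\delta$. The resulting piecewise constant envelope is deterministic, so Lemma~\ref{lem:thin} gives the law~\eqref{eq:U}.

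Each scan has at most one candidate in expectation. Since $b\le1$, the length $\delta$ takes $O(\log(2n))$ values. It remains to show that each value is used for $O(1)$ scans in expectation. For $\delta=4n$ we have $b\ge1/\delta$ everywhere. A smaller value $\delta$ is first adopted at a position $s$ with $b(s+2\delta)>1/(2\delta)$. In both cases, from the third scan of length $\delta$ onward, the integral of $b$ over the scanned interval is at least $1/2$. Each such scan stops the procedure with probability at least $1-e^{-1/2}$.
\end{proof}

\subsection{Directed networks}
Suppose that $g=\sum_{i=1}^Ng^{(i)}$, where only agent $i$ can evaluate $g^{(i)}(x;\xi_i)$. The agents communicate over a strongly connected directed graph. Fix a leader, a spanning tree directed away from it, and a spanning tree directed toward it. The leader can then announce a number, or learn the sum of numbers held by the agents, with one transmission per agent. A broadcast to the out-neighbors counts as one transmission. Assumptions~\ref{as:problem} and~\ref{as:oracle}(B) are imposed on the sum only.

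\begin{lemma}\label{lem:net}
In this setting, the method can be executed with an admissible rule so that, in a phase with $S$ steps and $J$ changes of momentum by \textsc{Kick}, each agent transmits $O(S+nJ/K)$ numbers. Each agent stores $O(n)$ numbers.
\end{lemma}
\begin{proof}
The leader makes all random choices other than the samples $\xi_i$, and it announces every change of the query point. The momentum is stored in the form $p=\hat p-\lambda\sum_is^{(i)}$, where the leader holds $\hat p$ and agent $i$ holds $s^{(i)}$. At the start of a run, $\hat p=p^0$ and $s^{(i)}=0$. In a kick, agent $i$ adds $g^{(i)}(x;\xi_i)$ to $s^{(i)}$, and the leader subtracts $\lambda\psi(x)$ from $\hat p$.

After every $K/2$ kicks, the leader collects $\sum_is^{(i)}$ and absorbs it into $\hat p$, and the agents clear their vectors. This costs $O(nJ/K)$ numbers per agent in total. It also ensures that, at all times,
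\[
|p_\ell-\hat p_\ell|\le\frac K2\lambda G_\ell=\frac{PG_\ell}{2L},\qquad\text{and hence}\qquad\|p-\hat p\|\le\frac P6.
\]
The leader ends a run when $\|\hat p\|>2P/3$ or the phase is over. This rule is admissible.

During a run, $\bar p_\ell=|\hat p_\ell|+PG_\ell/(2L)$ satisfies $\bar p_\ell\ge|p_\ell|$ and $\|\bar p\|\le P$. The leader can therefore propose a coordinate $\ell$ as in Lemma~\ref{lem:B}. It then collects $\sum_is^{(i)}_\ell$, which gives $p_\ell$, and it collects $\sum_ig^{(i)}_\ell$ at each call. This costs $O(1)$ numbers per agent and step. Iterations that make no oracle call need no messages.
\end{proof}

Unlike the method of~\cite{FN}, this implementation is synchronous and uses a leader and global parameters. Each oracle call in a move takes a round trip along the trees. The bound concerns the volume of traffic, not the latency.

\section{Algorithm analysis}\label{sec:analysis}
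The analysis has two parts. A free-energy inequality shows that a phase contains few runs. A second inequality shows that the cost is small on average during long runs. Throughout this section, Assumption~\ref{as:problem} holds and runs are ended by an admissible rule.

\subsection{Free energy and the number of runs}
Call a measurable function $\mu\ge0$ on $\R^n\times\R^n$ \emph{regular} if it vanishes for $\|p\|>2P$ and is bounded by a constant multiple of $\nu(x)$. Its \emph{free energy} is
\[
H(\mu)=\iint\mu(x,p)\Big(\log\mu(x,p)+\frac{F(x)}\tau+\frac{\|p\|^2}2\Big)\,dx\,dp,
\]
with $0\log0=0$. Each term is absolutely integrable, because $\nu$ decays exponentially. We do not require $\mu$ to have mass one. Since $(s+t)\log(s+t)\ge s\log s+t\log t$ for $s,t\ge0$,
\begin{equation}\label{eq:super}
H(\mu_1)+H(\mu_2)\le H(\mu_1+\mu_2).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\mu$ be regular and supported on $\|p\|\le P$. Its image under one iteration has a regular density $\mu^+$, and
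\[
H(\mu^+)\le H(\mu)+\frac{\theta P^2}{2K^2}\iint\mu.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:transport}, \textsc{Move} maps $\nu(x)\mathbf 1_{\|p\|\le P}$ to $\nu(x)(1+\eta\ip p{\bg(x)})\mathbf 1_{\|p\|\le P}$. Here $|\eta\ip p\bg|\le1/2$. The image of $\mu$ under \textsc{Move} therefore has a regular density $\mu'$, and Lemma~\ref{lem:kl} gives
\[
\iint\mu'\log\frac{\mu'}{\nu\,(1+\eta\ip p\bg)}\le\iint\mu\log\frac\mu\nu.
\]
The marginal of $p$ is unchanged, and $\log(1+t)\le t$. Hence
\begin{equation}\label{eq:move}
H(\mu')\le H(\mu)+\eta\iint\mu'\ip p\bg.
\end{equation}

For \textsc{Kick}, we have $\mu^+(x,p)=\E[\mu'(x,p+\lambda\chi\hg(x;\xi))]$, where $\chi$ is an independent Bernoulli variable of mean $\theta$. Thus $\mu^+$ is regular and has the same $x$-marginal as $\mu'$. Jensen's inequality and translation invariance in $p$ give $\iint\mu^+\log\mu^+\le\iint\mu'\log\mu'$. Moreover,
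\[
\tfrac12\E\|p-\lambda\chi\hg\|^2\le\tfrac12\|p\|^2-\eta\ip p\bg+\tfrac12\theta\lambda^2L^2.
\]
Since $\lambda L=P/K$, we obtain
\begin{equation}\label{eq:kick}
H(\mu^+)\le H(\mu')-\eta\iint\mu'\ip p\bg+\frac{\theta P^2}{2K^2}\iint\mu.
\end{equation}
The terms containing $\bg$ in~\eqref{eq:move} and~\eqref{eq:kick} cancel.
\end{proof}

\begin{lemma}\label{lem:run}
Conditionally on the history before a run that starts from $z\in X$,
\[
\E f(\Pi x^\sigma)+\frac\tau4\E\|p^\sigma\|^2\le f(z)+\frac{\tau P^2}{32}+\frac{\tau\theta P^2}{2K^2}\E\sigma.
\]
\end{lemma}
\begin{proof}
Let $\mu_t$ and $\zeta_t$ be the densities of $(x^t,p^t)$ restricted to the events $\{\sigma>t\}$ and $\{\sigma=t\}$, respectively. The initial density $\mu_0$ is regular. Since $\sigma$ is a stopping time, $\mu_t^+=\mu_{t+1}+\zeta_{t+1}$. By induction, all these densities exist and are regular. Lemma~\ref{lem:step} and~\eqref{eq:super} give
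\[
H(\mu_{t+1})+H(\zeta_{t+1})\le H(\mu_t)+\frac{\theta P^2}{2K^2}\PP(\sigma>t).
\]
Summing over $t$ and using $\mu_T=0$,
\begin{equation}\label{eq:sumH}
\sum_{t=1}^TH(\zeta_t)\le H(\mu_0)+\frac{\theta P^2}{2K^2}\E\sigma.
\end{equation}

Let $\omega_n$ be the volume of the unit ball. We have $F(x^0)\le f(z)+Lr=f(z)+n\tau$ and $\|p^0\|^2\le n$. Therefore
\begin{equation}\label{eq:H0}
H(\mu_0)\le-\log(\omega_nr^n2^n)+\frac{f(z)}\tau+\frac{3n}2.
\end{equation}

To bound the left side of~\eqref{eq:sumH} from below, consider the probability density
\[
\frac1{TZ}\exp\Big(-\frac{n\|x\|}R-\frac{\|p\|^2}4\Big)\quad\text{on }\{1,\dots,T\}\times\R^n\times\R^n.
\]
Its normalizing constant is $Z=\omega_n\,n!\,(R/n)^n(4\pi)^{n/2}\le\omega_nR^n(4\pi)^{n/2}$. By Lemma~\ref{lem:kl}, the law of $(\sigma,x^\sigma,p^\sigma)$ has nonnegative relative entropy with respect to it. Hence
\[
\sum_{t=1}^TH(\zeta_t)\ge-\log(TZ)+\E\Big[\frac{F(x^\sigma)}\tau-\frac{n\|x^\sigma\|}R+\frac{\|p^\sigma\|^2}4\Big].
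\]
From $\|x\|\le R+\dist(x,X)$, from $n\tau\le GR$ and from~\eqref{eq:pen},
\[
\frac{F(x)}\tau-\frac{n\|x\|}R\ge\frac{f(\Pi x)}\tau-n.
\]
Combining these bounds with~\eqref{eq:sumH} and~\eqref{eq:H0} proves the lemma with $P^2/32$ replaced by
\[
n\Big(\frac52+\log\sqrt\pi\Big)+n\log\frac Rr+\log T.
\]
By~\eqref{eq:rel} and $K\ge512$, these three terms are at most $n\log K$, $3n\log K$ and $7n\log K$. Their sum is less than $16\,n\log K=P^2/32$.
\end{proof}

For a phase that starts from a random point $z$, define its normalized initial error as
\[
\Delta=\frac{\E f(z)-f^\star}{LR}.
\]
\begin{lemma}\label{lem:M}
The number $M$ of runs in phase $K$ satisfies
\[
\E M\le2+32K\Delta+\frac{16\,\theta T}{K^2}.
\]
\end{lemma}
\begin{proof}
We have $M\le T$, and the event $\{M\ge j\}$ is determined before run $j$ starts. Apply Lemma~\ref{lem:run} to run $j$ on this event, take expectations, and sum over $j$.

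Each run after the first starts from the point $\Pi x^\sigma$ of the previous one, so the values of $f$ telescope. The last of these values is at least $f^\star$. The lengths of the runs add up to $T$, and all runs but the last end with $\|p^\sigma\|\ge P/2$. Thus
\[
\frac{\tau P^2}{16}(\E M-1)\le LR\Delta+\frac{\tau P^2}{32}\E M+\frac{\tau\theta P^2T}{2K^2}.
\]
Divide by $\tau P^2/32$ and use $\tau P^2=LR/K$.
\end{proof}

\subsection{Optimality}
\begin{lemma}\label{lem:virial}
Conditionally on the history before a run,
\[
\E\sum_{t=1}^\sigma\big(F(x^t)-f^\star\big)\le\frac{7PR}\eta+11\tau P^2\,\E\sigma.
\]
\end{lemma}
\begin{proof}
Define
\[
\varphi(x)=\sqrt{R^2+\|x-x^\star\|^2},\qquad V(x,p)=\ip p{x-x^\star}+2P\varphi(x).
\]
Then $V\ge0$ whenever $\|p\|\le2P$. Also, $\|\nabla\varphi\|\le1$ and $\nabla^2\varphi\preceq I/R$.

Fix a state with $\|p\|\le P$, and let $h$ be the displacement of $x$ in \textsc{Move}. Given that $\ell$ is selected, $U$ is stochastically dominated by an exponential variable of rate $q_\ell$. Lemma~\ref{lem:rates} therefore gives
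\[
\E|h_\ell|\le\eta\tau w_\ell,\qquad\E\|h\|^2\le2\eta^2\tau^2\sum_\ell a_\ell\frac{p_\ell^2}{q_\ell^2}\le8\eta^2\tau^2P^2n.
\]
The first bound implies $\|\E h\|\le3\eta\tau P$. Using~\eqref{eq:rel},
\[
\E\varphi(x+h)-\varphi(x)\le3\eta\tau P+\frac{4\eta^2\tau^2P^2n}R\le\eta\tau P\Big(3+\frac{2n\tau}{LR}\Big)\le4\eta\tau P.
\]
Hence \textsc{Move} increases $V$ by at most $3\eta\tau P^2+8\eta\tau P^2=11\eta\tau P^2$ in expectation.

Given the new point $x'$, the expected change of $V$ in \textsc{Kick} is
\[
-\eta\ip{\bg(x')}{x'-x^\star}\le-\eta\big(F(x')-f^\star\big),
\]
by convexity. Finally, $p^0$ is centered and independent of $x^0$, and $\|x^0-x^\star\|\le3R$. Thus $\E V(x^0,p^0)\le2\sqrt{10}\,PR\le7PR$. Sum the expected changes over the events $\{\sigma>t\}$, use $V(x^\sigma,p^\sigma)\ge0$, and divide by $\eta$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:problem} and~\ref{as:oracle} hold, and let $\kappa=GR/\eps\ge2$. The Kinetic Coordinate Method is a single-coordinate algorithm, and its output $z\in X$ satisfies
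\[
\E f(z)-f^\star\le\eps.
\]
\begin{enumerate}[label=(\Alph*)]
\item Under Assumption~\ref{as:oracle}(A), its expected number of steps is $O\big((n\kappa\log\kappa+\kappa^2)\log(2n)\big)$.
\item Under Assumption~\ref{as:oracle}(B), its expected number of steps is $O(n\kappa\log\kappa+\kappa^2)$. In expectation, only $O(\kappa^2)$ of them use more than one entry of the stochastic subgradient.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Delta$ and $\Delta'$ be the normalized errors at the start and at the end of phase $K$. By~\eqref{eq:pen} and convexity, $f(\Pi\bar x)$ is at most the average of the $T$ values $F(x^t)$ of the phase. Sum Lemma~\ref{lem:virial} over the runs, as in the proof of Lemma~\ref{lem:M}, and divide by $LRT$. Since $P/(\eta L)=K/\theta$, this gives
\[
\Delta'\le\frac{7K}{\theta T}\E M+\frac{11}K.
\]
By Lemma~\ref{lem:M} and $\theta T\ge900K^2$,
\[
\Delta'\le\frac{14}{900K}+\frac{224}{900}\Delta+\frac{112}K+\frac{11}K\le\frac\Delta4+\frac{124}K.
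\]
For the first phase, $\Delta\le2GR/(LR)=2/3\le496/K$. If $\Delta\le496/K$, then $\Delta'\le248/K=496/(2K)$. By induction, these two bounds hold in every phase. The last phase has $K\ge744\kappa$, so the final expected error is at most $248LR/K\le\eps$.

Phase $K$ makes $T=O(K^2+nK\log K)$ iterations, and $\theta T=O(K^2)$ of them change the momentum, in expectation. Since $\Delta\le496/K$, Lemma~\ref{lem:M} gives $\E M=O(1)$. Starting the runs therefore takes $O(n)$ expected steps per phase. Now apply Lemma~\ref{lem:A} or Lemma~\ref{lem:B}, and sum over the powers of two $K<1488\kappa$.
\end{proof}

\begin{corollary}\label{cor:net}
Consider a strongly connected directed graph with a leader and spanning trees as in Section~\ref{sec:special}. Let Assumptions~\ref{as:problem} and~\ref{as:oracle}(B) hold for the sum of the local oracles. Then all agents obtain the same point $z\in X$, with $\E f(z)-f^\star\le\eps$. Each agent transmits $O(n\kappa\log\kappa+\kappa^2)$ real numbers or indices in expectation, whatever the size of the graph.
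\end{corollary}
\begin{proof}
The proof of Theorem~\ref{th:main} holds for every admissible rule. In Lemma~\ref{lem:net}, $\E S=O(K^2+nK\log K)$ and $\E J=O(K^2)$. Sum over the phases, and add the $n$ numbers needed to announce $z$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, $X$ is the ball of radius $R$ centered at $0$, and the $B$ blocks have equal size. An \emph{instance} is a $G$-Lipschitz convex function on $\R^n$. We give the algorithm a stronger oracle, which returns $f(x)$ and all of $\partial f(x)$. We may assume that it is called at every step.

The proofs construct $2$-Lipschitz functions $f$ for $R=1$. Passing to $(GR/2)f(\cdot/R)$ then multiplies errors by $GR/2$. Both constructions use nearly orthogonal directions with decreasing offsets, following Nemirovski~\cite{Nem}.

\subsection{Deterministic algorithms}
\begin{theorem}\label{th:det}
There is an absolute constant $C$ with the following property. Let $k\ge2$ be an integer and let $n\ge Ck^3\log k$. For every deterministic single-block algorithm that makes at most $(k-1)B/400$ steps, there is an instance on which its error is at least $GR/(20\sqrt k)$.
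\end{theorem}
Take $k$ of order $\kappa^2$, for large $\kappa$. For $n\ge C'\kappa^6\log\kappa$, the deterministic complexity is then $\Theta(B\kappa^2)$, since the subgradient method attains this order. For $B=n$ and $n$ polynomial in $\kappa$, it exceeds the bound of Theorem~\ref{th:main}(A) by a factor $\Omega(\kappa/\log^2\kappa)$.

The idea is to introduce slopes that vanish on all recently changed coordinates. The next lemma supplies them. Set $\gamma=k^{-3/2}/40$.

\begin{lemma}\label{lem:mask}
Let $n\ge Ck^3\log k$ with $C$ large enough, and let $S$ be a set of at most $3kn$ vectors of norm at most $3$. There is a unit vector $v$ with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item $|\ip vs|\le\gamma$ for all $s\in S$.
\item For every set $I$ of at most $n/400$ coordinates, there is a vector $g$ that vanishes on $I$ and satisfies $\|g\|\le1$, $\ip gv\ge1/2$ and $|\ip gs|\le\gamma$ for all $s\in S$.
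\end{enumerate}
\end{lemma}
\begin{proof}
Draw $v$ uniformly from the sphere. By Lemma~\ref{lem:geom}(i), property (i) fails with probability at most $6kne^{-n\gamma^2/18}\le1/8$.

Fix $I$. Let $\mathcal C_I$ be the set of $g$ that vanish on $I$ and satisfy $\|g\|\le1$ and $|\ip gs|\le\gamma$ for all $s\in S$. The function $\phi_I(v)=\max_{g\in\mathcal C_I}\ip gv$ is $1$-Lipschitz. For a vector $s$, let $s'$ be obtained by setting its entries in $I$ to zero. Since $\ip{v'}s=\ip v{s'}$, the same union bound shows that $v'\in\mathcal C_I$ with probability at least $7/8$. By Markov's inequality, $\ip{v'}v=1-\sum_{\ell\in I}v_\ell^2\ge3/4$ with probability at least $99/100$. Hence $\PP(\phi_I\ge3/4)\ge1/2$, and Lemma~\ref{lem:geom}(ii) gives
\[
\PP(\phi_I<1/2)\le e^{-(n-2)/32}.
\]
There are at most $(400e)^{n/400}\le e^{n/50}$ sets $I$. Property (ii) therefore fails with probability less than $1/2$.
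\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Adding idle steps if necessary, split the queries into $k-1$ epochs of $\lceil B/400\rceil$ consecutive queries. Fewer than $n/400$ coordinates change between the first and last queries of an epoch. Treat the output as the only query of epoch $k$. Call a query \emph{near} if its norm is at most $3$.

We build $f$ as the maximum of $2\|x\|-3$ and affine pieces, one for each near query. Each query is answered according to the maximum built so far, including its own piece.

Let $z_j$ be the first near query of epoch $j$. When it arrives, choose $v_j$ by Lemma~\ref{lem:mask}. The set $S$ consists of all near queries so far, including $z_j$, all slopes used so far, and $v_1,\dots,v_{j-1}$. If the epoch has no near query, choose $v_j$ in the same way at its end.

At a near query $x^t$ of epoch $j$, let $I$ be the set of coordinates changed at some step since $z_j$. Take the vector $g^t$ provided by Lemma~\ref{lem:mask}(ii) for $v_j$ and $I$, and add the piece
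\[
A_t(x)=\ip{g^t}{x-z_j}-\beta_t.
\]
Here the numbers $\beta_t\in[3j\gamma,(3j+1)\gamma)$ are chosen strictly increasing in $t$. We have $A_t(x^t)=-\beta_t$. Also, $|\ip{g^t}{z_j}|\le\gamma$ gives $A_t(x)\le\ip{g^t}x$ for all $x$.

The new piece is strictly inactive at every earlier query $x^s$. There are three cases.
\begin{itemize}
\item If $x^s$ is not near, then $A_t(x^s)\le\|x^s\|<2\|x^s\|-3$.
\item If $x^s$ is near and in epoch $j$, then $x^s-z_j$ is supported on $I$. Hence $A_t(x^s)=-\beta_t<-\beta_s=A_s(x^s)$.
\item If $x^s$ is near and in an epoch $j'<j$, then $A_t(x^s)\le2\gamma-3j\gamma\le-(3j'+1)\gamma<A_s(x^s)$.
\end{itemize}
Thus all answers are correct for the final function $f$, which is convex and $2$-Lipschitz.

At the output, $f\ge-4k\gamma=-1/(10\sqrt k)$. Now let $y=\sum_{j=1}^kv_j$. We have $\|y\|^2\le k+k^2\gamma\le5k/4$. For a slope $g^t$ from epoch $j$, property (ii) gives $|\ip{g^t}{v_i}|\le\gamma$ when $i<j$, and property (i) gives the same when $i>j$. Hence $\ip{g^t}y\ge1/2-k\gamma\ge1/4$. It follows that $f(-y/\|y\|)\le-1/(5\sqrt k)$. The error is at least $1/(10\sqrt k)$ before rescaling.
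\end{proof}

\subsection{Randomized algorithms}
\begin{theorem}\label{th:rand}
There are absolute constants $c,C>0$ with the following property. Let $k\ge2$ be an integer and let $n\ge Ck^3\log k$. Suppose a randomized single-block algorithm makes at most $c(k-1)B$ steps in expectation on every instance. Then its expected error is at least $cGRk^{-3/2}$ on some instance.
\end{theorem}
For large $\kappa$, taking $k$ of order $\kappa^{2/3}$ gives the bound $\Omega(B\kappa^{2/3})$ when $n\ge C'\kappa^2\log\kappa$. The proof confines informative queries to a neighborhood of a subspace, a device used for memory lower bounds in~\cite{MSSV}.

\begin{proof}
Take $E$ and $c_0$ from Lemma~\ref{lem:geom}(iii). Suppose $h$ has at most $c_0^2n/4$ nonzero entries, and let $h'$ be its projection onto $E$. Then
\[
c_0\big(\|h\|-\dist(h,E)\big)\le c_0\|h'\|\le\frac{\|h'\|_1}{\sqrt n}\le\frac{c_0}2\|h\|+\dist(h,E).
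\]
Consequently,
\begin{equation}\label{eq:spread}
\dist(h,E)\ge c_0\|h\|/4.
\end{equation}

Now set $\gamma=k^{-3/2}/20$, $\rho=c_0\gamma/10$ and $\delta=2\sqrt k\,\rho\le1$. Draw $v_1,\dots,v_k$ independently and uniformly from the unit sphere of $E$, and define
\[
f_j(x)=\max\Big\{\delta\max_{i\le j}\big(\ip{v_i}x-4i\gamma\big),\ \dist(x,E)-\rho,\ 2\|x\|-3\Big\}.
\]
The instance is $f_k$. Truncate the algorithm so that it makes at most $T_0=c_0^2(k-1)B/4$ steps, and let it output $0$ if it is interrupted. For $c\le c_0^2/16$, Markov's inequality shows that an interruption on $f_k$ has probability at most $1/4$.

Run the truncated algorithm against the following simulated oracle. Stage $1$ begins at $z_1=0$. During stage $j<k$, a query $x$ opens stage $j+1$, and is named $z_{j+1}$, if
\[
\|x\|\le3,\qquad\dist(x,E)\le\rho,\qquad\ip{v_j}x\le-2\gamma.
\]
After this test, the query is answered according to $f_{j'}$, where $j'$ is the current stage.

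Let $S_i$ consist of $0,v_1,\dots,v_{i-1}$ and the queries of norm at most $3$ up to and including $z_i$. If stage $i$ is never opened, include all queries of norm at most $3$ and the output. The set $S_i$ has at most $3kn$ elements. It is determined by $v_1,\dots,v_{i-1}$ and the randomness of the algorithm. By Lemma~\ref{lem:geom}(i) applied in $E$, the event
\[
|\ip{v_i}s|\le\gamma\quad\text{for all $i$ and all $s\in S_i$}
\]
has probability at least $1-6k^2ne^{-n\gamma^2/36}\ge3/4$. Assume from now on that it occurs.

We claim that $f_j=f_k$ near every query $x$ answered in a stage $j<k$. If $\|x\|>3$, the term $2\|x\|-3$ strictly exceeds all the affine pieces. Otherwise, every piece with $i>j$ is at most $-\delta(4j+3)\gamma$ at $x$. On the other hand, either $\dist(x,E)>\rho$ or $\ip{v_j}x>-2\gamma$. This holds also for $x=z_j$, because $z_j\in S_j$. In both cases $f_j(x)\ge-\delta(4j+2)\gamma$, which proves the claim. The simulated execution is therefore the true execution on $f_k$.

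If stage $j+1$ is opened, then $\|z_{j+1}-z_j\|\ge\ip{v_j}{z_j-z_{j+1}}\ge\gamma$, while $\dist(z_{j+1}-z_j,E)\le2\rho<c_0\gamma/4$. By~\eqref{eq:spread}, the two points differ in more than $c_0^2n/4$ coordinates. They are thus more than $c_0^2B/4$ steps apart, and stage $k$ is never opened. The output $\hat x$ therefore belongs to $S_k$, and
\[
f_k(\hat x)\ge-5\delta k\gamma=-\rho/2.
\]
For $y=\sum_iv_i\in E$, we have $\ip{v_i}y\ge1-k\gamma\ge19/20$ and $\|y\|^2\le21k/20$. Hence
\[
f_k(-y/\|y\|)\le\max\{-\delta/(2\sqrt k),-\rho,-1\}=-\rho.
\]
The original algorithm thus has error at least $\rho/2$ with probability at least $1/2$. For some fixed $v_1,\dots,v_k$, its expected error is at least $\rho/4$. Rescaling proves the theorem with $c=\min\{c_0^2/16,\,c_0/1600\}$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For Lipschitz convex costs with exact subgradients, or with stochastic subgradients whose entries have known bounds, $\tilde O(n\kappa+\kappa^2)$ randomized single-coordinate updates suffice. Under the entrywise bounds, the same order bounds the traffic per agent on any strongly connected directed graph with a leader and spanning trees. For exact subgradients in sufficiently high dimension, deterministic methods cannot improve on $n\kappa^2$.

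Three questions remain. We have not determined the optimal exponent of $\kappa$ for randomized methods, which lies between $2/3$ and $1$. Our upper bound does not decrease with the block size, so it improves on $B\kappa^2$ only for blocks with fewer than about $\kappa$ entries. Finally, we do not know whether the same gain is possible without a leader, in the asynchronous setting of~\cite{FN}.

\end{document}
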